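# Conditional optimality of the 1/ε bound for packing problems and concurrent flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We give reductions to packing and flow problems that lose only logarithmic factors in accuracy. They apply to 0-1 packing problems with at most three nonzeros per row and column, to directed concurrent flow with two source–sink pairs, and to undirected concurrent flow with three. Suppose that for one of these problems an ε-optimal solution to an instance of size $M$ can be found in time $M^{1+o(1)}\epsilon^{-\theta}$. Consider $n\times n$ linear systems with $O(n)$ nonzeros, rows and columns of $\ell_1$-norm at most 1, and singular values satisfying $\sum_i 1/\sigma_i=O(n\log n)$. We show that every such system can then be solved to inverse-polynomial precision in randomized time $n^{1+\theta+o(1)}$. Hence the exponent $\theta=1$ of the known algorithms is optimal, provided that the quadratic time of the conjugate gradient method cannot be improved polynomially on these systems. The previous conditional bound, under a different assumption about sparse systems, was $\theta\ge 0.165$. A second reduction, from estimating log-determinants, covers lower accuracies and algorithms that only approximate the optimal value. If commodities are given by demand vectors, the two flow problems are as hard as general linear inequalities over a box at the same accuracy, up to logarithmic factors.

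## 1 Introduction

Let $C$ be a 0-1 matrix and $u$ a positive vector. We study the cost of approximately solving the packing problem

$$\max\{\mathbf 1^Tf:\ Cf\le u,\ f\ge0\}. \tag{1}$$

In the *maximum concurrent flow problem* we are given a capacitated graph and a list of commodities. All demands must be routed so as to minimize the maximum load, where the load of an edge is its total flow divided by its capacity. In either problem a solution is *ε-optimal* if its value is within a factor $1+\epsilon$ of the optimum. We need only three special cases:

* **(P)** problem (1) with at most three nonzeros in each row and column;
* **(D)** concurrent flow with two source–sink pairs in a directed acyclic graph;
* **(U)** concurrent flow with three source–sink pairs in an undirected graph.

A *call of size $M$ and accuracy ε* asks for an ε-optimal solution of an instance with $M$ nonzeros, or edges, and integer data bounded by $(M/\epsilon)^{O(1)}$. A matrix is *normalized* if each row and column has $\ell_1$-norm at most 1. The notation $O^*$ hides polylogarithmic factors. Inputs are binary fractions whose length is logarithmic in the parameters of the statement, and an *operation* is arithmetic on numbers of that length.

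**Theorem 1.1** *Fix one of (P), (D), (U). Let $A$ be a normalized nonsingular $n\times n$ matrix with $N$ nonzeros, and let a bound $\nu\ge\sum_i1/\sigma_i(A)$ be given. For any $b$ and $\eta\in(0,1)$, a randomized algorithm finds, with high probability, a vector $x$ with*
$$\|x-A^{-1}b\|_2\le\eta\|A^{-1}b\|_2 .$$
*It makes $O(\log^3\nu+\log\frac1\eta)$ calls of size $O(N\log\nu)$ and accuracy $\Omega(1/(\nu\log\nu))$, and $O^*(N)$ other operations per call.*

The case $\nu=O(n\log n)$ is typical. Take any symmetric $H$ with rows of $\ell_1$-norm at most $1/2$, and let $A=H-sI$ with $s$ uniform in $[-\frac12,\frac12]$. With probability at least $0.9$, no eigenvalue $\lambda_i$ of $H$ is within $1/(20n)$ of $s$. The sum of $1/|\lambda_i-s|$ over the eigenvalues farther away than this has mean at most $2n\ln(20n)$. So $\nu=20n\ln(20n)$ is a valid bound with probability at least $0.8$.

Such matrices can have condition number of order $n$. With $O(n)$ nonzeros, the conjugate gradient method solves them in time $O^*(n^2)$, and we know of no polynomially faster method.

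**Hypothesis CG** *There is no $\gamma>0$ for which all normalized systems with $O(n)$ nonzeros and $\sum_i1/\sigma_i=O(n\log n)$ can be solved to relative error $1/n$ in randomized time $O(n^{2-\gamma})$.*

Theorem 1.1 immediately gives the following.

**Corollary 1.2** *Under Hypothesis CG, none of (P), (D), (U) can be solved in time $O(M^{\theta'}\epsilon^{-\theta})$ with $\theta,\theta'\ge0$ and $\theta+\theta'<2$. In particular, time $M^{1+o(1)}\epsilon^{-\theta}$ requires $\theta\ge1$.*

This includes randomized algorithms, since a call can be repeated and the best answer kept. The corollary uses accuracies near $1/M$. The next result covers lower accuracies and needs no assumption on how the singular values are distributed.

**Theorem 1.3** *Fix $\tau>0$ and one of (P), (D), (U). Let $A$ be a normalized $n\times n$ matrix with $N$ nonzeros and $\sigma_{\min}(A)\ge1/\kappa$, where $2\le\kappa\le n$ is given. With high probability, $\ln|\det A|$ can be estimated to within $\tau n$ by $O^*(1)$ calls of size $O^*(N)$ and accuracy $1/O^*(\kappa)$, and $O^*(N)$ other operations. The calls need only approximate the optimal value.*

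The best bound we know for this task on sparse matrices is $O^*(N\kappa)$ [HMS15]. An exponent $\theta<1$ would improve it to $N^{1+o(1)}\kappa^\theta$.

Bienstock and Iyengar [BI04] describe a commodity by a vector of supplies and demands. For that formulation we can control every constraint of a general linear program separately.

**Theorem 1.4** *Let $Bx\le d$ have $N$ nonzeros and a solution in $[-1,1]^n$, and let $\delta\in(0,\frac12)$. A point $x\in[-1,1]^n$ with $B_ix\le d_i+\delta\|B_i\|_1$ for every row $i$ can be found with $O^*(N)$ operations and one call of size $O(N\log\frac N\delta)$ and accuracy $\Omega(\delta/\log\frac N\delta)$. The call is a concurrent flow problem with demand vectors on a bipartite graph of maximum degree three. One may use either two commodities in a directed graph or three in an undirected graph.*

Shahrokhi and Matula [SM90] gave an approximation scheme for uniform-capacity concurrent flow with a high power of $1/\epsilon$. Later work, including [PST95, GK98], reduced the power to 2, and Klein and Young [KY99] showed that Dantzig–Wolfe methods cannot in general do better. Bienstock and Iyengar [BI04] reached the power 1 by adapting Nesterov's smoothing technique [N05], at the price of polynomial factors in the dimensions. Those factors have since been removed. Problem (P) can be solved in time $O^*(M/\epsilon)$ [AO15], (U) in time $O^*(M/\epsilon)$ [S17], and (D) in time $M^{1+o(1)}/\epsilon$ [CGS25].

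Chen, Graur and Sidford [CGS25] ask for the optimal dependence on ε when the number of commodities is constant. Corollary 1.2 answers this under Hypothesis CG, and it matches all three upper bounds. With one commodity fewer, or two nonzeros per column, the problems reduce to single-commodity flow (see [H63] for the undirected case). They can then be solved to high accuracy in almost-linear time [CKL+22].

Itai [I78] reduced linear programming to two-commodity flow. De Loera and Onn [DO06] reduced it to three-way transportation problems with three layers, which is the form our network takes. Ding, Kyng and Zhang [DKZ22] made Itai's reduction nearly linear in size, but their reduction divides the accuracy by a polynomial in the size. Oracle bounds, such as [KY99, DK26], do not constrain algorithms that read the whole input.

The closest result is due to Kyng, Wang and Zhang [KWZ20], and the idea of using conjugate gradients as the barrier for packing is theirs. They showed that time $O^*(M\epsilon^{-0.165})$ would improve the conjugate gradient bound for well-conditioned sparse systems. Our lower bounds are also conditional, and Hypothesis CG concerns a different class of systems. One may prefer the weaker assumption that normalized systems with $O(n)$ nonzeros and $\sigma_{\min}\ge1/n$ need time $n^{2-o(1)}$. Theorem 1.1 with $\nu=n^2$ then gives $\theta\ge1/2$.

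A tight exponent requires avoiding polynomial losses in two places. First, an ε-optimal solution may put all of its error in a small part of the instance. We choose capacities so that a unit of error costs the same wherever it occurs. Second, the reduction yields an $\ell_1$ bound on a residual, while it needs an $\ell_\infty$ bound on the solution. We compute a diagonal scaling under which passing from one to the other costs only $O(\nu)$.

The proofs are self-contained apart from standard concentration inequalities.

## 2 Outer loop: iterative refinement

A *bounded system* has the form

$$Bx\le d,\qquad x\in[-1,1]^n, \tag{2}$$

where $B$ has $m$ rows, $N$ nonzeros, and no zero row or column. An equation is written as two inequalities. Put
$$\rho_i=\|B_i\|_1,\qquad \rho=\sum_i\rho_i,\qquad v_i(x)=\max\{0,B_ix-d_i\}.$$
We assume $d_i\ge-\rho_i$, since otherwise (2) is visibly infeasible. Section 3 proves the following.

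**Theorem 2.1** *Fix one of (P), (D), (U). Given (2) and $\delta\in(0,1)$, let $p=\lceil\log_2(8N/\delta)\rceil$. In $O(Np)$ operations one can construct an instance of size $O(Np)$ with integer data at most $(N/\delta)^{O(1)}$, a target value, and an accuracy $\epsilon=\Theta(\delta/p)$, with the following properties.*

*(i) If (2) is feasible, the target is attained.*

*(ii) Any solution within a factor $1+\epsilon$ of the target yields, in $O(Np)$ operations, a point $x\in[-1,1]^n$ with $\sum_iv_i(x)\le\delta\rho$. The entries of $x$ are multiples of $2^{-p}$.*

We write FEASIBLE for the procedure that builds this instance, makes one call, and decodes the answer.

Let $G$ be a nonsingular matrix whose rows and columns have $\ell_1$-norm at most 2. A vector $a$ of powers of two is a *scale* for $G$ if

$$|(G^{-1})_{ij}|\le a_ia_j\ \text{ for all } i,j,\qquad \|a\|_2^2\le520\nu. \tag{3}$$

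Let $D_a$ be the diagonal matrix with diagonal $a$.

> **ALGORITHM REFINE**
>
> **Input:** $G$, a scale $a$, a vector $g\neq 0$, a tolerance $\tau$
> **Output:** $z$ with $\|z-G^{-1}g\|_2\le\tau$
>
> **set** $z\leftarrow0$, $\ \delta\leftarrow1/(5000\nu)$
> **set** $\Delta\leftarrow$ the least power of two that is at least $\sum_ia_i|g_i|$
> **while** $\Delta\|a\|_2>\tau$ **do**
> &emsp;**set** $x\leftarrow$ FEASIBLE applied to $D_aGD_a\,x=D_a(g-Gz)/\Delta$ and $\delta$
> &emsp;**set** $z\leftarrow z+\Delta D_ax$, $\ \Delta\leftarrow\Delta/2$
> **return** $z$

**Lemma 2.2** *REFINE is correct. For $\tau\le\|g\|_2$ it makes $O(\log(\nu\|g\|_2/\tau))$ calls.*

**Proof:** Let $z^*=G^{-1}g$. We show that $|z^*_j-z_j|\le\Delta a_j$ for all $j$ at the start of every iteration. Initially this follows from (3).

If the invariant holds, then $D_a^{-1}(z^*-z)/\Delta$ lies in the unit box and solves the system given to FEASIBLE. For that system,
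$$\rho=2\sum_{i,j}a_i|G_{ij}|a_j\le4\|a\|_2^2\le2080\nu .$$
Let $z'$ be the new iterate and $r=g-Gz'$. Theorem 2.1 gives $\sum_ia_i|r_i|\le\Delta\delta\rho\le\Delta/2$. By (3),
$$|z^*_j-z'_j|=|(G^{-1}r)_j|\le a_j\sum_ia_i|r_i|\le a_j\Delta/2 .$$
This proves the invariant. The first value of $\Delta$ is at most $2\|a\|_2\|g\|_2$, which bounds the number of iterations. ∎

It remains to find a scale. Define

$$J=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad G_\mu=\mu I+J,\qquad R_\mu=G_\mu^{-1}. \tag{4}$$

The singular values of $A$ lie in $[1/\nu,1]$, and $\nu\ge n$. Let $L=\lceil\log_2\nu\rceil$, let $\mu_k=2^{-k}$ for $0\le k\le L$, and let $\mu_{L+1}=0$. For $k\le L$, let $t_k(i)$ be $\mu_k$ times the squared Euclidean norm of row $i$ of $R_{\mu_k}$. The Appendix proves the next lemma.

**Lemma 2.3** *Let $0\le k\le L+1$. Suppose that $t_l(i)\le\tilde t_l(i)\le4t_l(i)$ for all $l<k$ and all $i$. Let $a_i$ be the least power of two with $a_i^2\ge1+4\sum_{l<k}\tilde t_l(i)$. Then $a$ is a scale for $G_{\mu_k}$.*

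**Proof of Theorem 1.1:** We estimate row norms by random projection, as in [SS08], while halving the regularization, as in [KLM+14].

For $k=0,\dots,L$, take the scale for $G_{\mu_k}$ given by Lemma 2.3. Run REFINE with tolerance $0.01$ on $O(\log\nu)$ independent uniform $\pm1$ vectors $g$. Let $\tilde t_k(i)$ be $2\mu_k$ times the mean square of coordinate $i$ of the outputs.

Let $r$ be row $i$ of $R_{\mu_k}$. The mean of $K$ independent copies of $(r^Tg)^2$ lies between $\frac34\|r\|_2^2$ and $\frac54\|r\|_2^2$, except with probability $2e^{-\Omega(K)}$ [A03]. Since $\|G_{\mu_k}\|\le2$, we have $\|r\|_2\ge1/2$. So the error of REFINE changes the root mean square by at most $0.02\|r\|_2$. With high probability, therefore, $t_k(i)\le\tilde t_k(i)\le4t_k(i)$ for all $k$ and $i$.

This uses $O(\log^3\nu)$ calls and produces a scale for $J$. Finally run REFINE on $Jz=(0,b)$ with tolerance $\eta\|b\|_2\le\eta\|A^{-1}b\|_2$. The solution of this system is $(A^{-1}b,0)$. Every bounded system used has $O(N)$ nonzeros and $p=O(\log\nu)$. ∎

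## 3 Inner loop: the FEASIBLE procedure

We first turn (2) into a system of very simple equations, and then realize those equations by a network.

### 3.1 Averaging systems

An *averaging system* has variables in $[-1,1]$. Each variable $z$ has a *size* $c(z)$, which is a positive integer and a power of two, and it occurs at most four times. The equations have one of two forms:

$$2c\,z=\pm c\,z'\pm c\,z'',\qquad c(z)=2c,\quad c(z')=c(z'')=c, \tag{5}$$

$$c\,z=c\,h,\qquad c(z)=c,\quad h\in\{0,1\}. \tag{6}$$

We allow $z'=z''$ in (5), and we say that (6) *pins* $z$ to $h$. For an equation $q$, let $c_q$ be the size of the variable on its left. Under a given assignment, let $r_q$ be the absolute difference of its two sides.

**Lemma 3.1** *From (2) one can construct an averaging system with $O(Np)$ variables, of total size $\Gamma=O(pm2^p)$, that has a solution whenever (2) does. Any assignment of values in $[-1,1]$ to its variables yields $x\in[-1,1]^n$, with entries that are multiples of $2^{-p}$, such that*

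$$\sum_iv_i(x)\le\Big(\frac\delta2+\frac1{m2^p}\sum_qr_q\Big)\rho, \tag{7}$$

$$v_i(x)\le\Big(\frac\delta2+O(p)\max_q\frac{r_q}{c_q}\Big)\rho_i\quad\text{for every } i. \tag{8}$$

**Proof:** We expand coefficients in binary and combine terms in pairs, as in [I78, KZ17]. The sizes are what prevents a loss of accuracy.

*Rounding.* Let $\hat B_{ij}$ be $2^pB_{ij}/\rho_i$ rounded toward zero, and let
$$\hat d_i=\min\{2^p,\ \lceil2^pd_i/\rho_i\rceil+N\}.$$
Then $\|\hat B_i\|_1\le2^p$ and $|\hat d_i|\le2^p$. Every solution of (2) satisfies $\hat B_ix\le\hat d_i$. It therefore makes
$$E_i=\hat B_ix+2^py_i+(2^p-\hat d_i)\cdot1+k_i\cdot0$$
vanish for some $y_i\in[-1,1]$. Here $k_i\ge0$ is the integer that makes the absolute values of the coefficients add up to $2^{p+2}$. Conversely, for all $x$ and $y_i$ in the unit box,

$$v_i(x)\le2^{-p}\big(|E_i|+2N+1\big)\rho_i. \tag{9}$$

*Row trees.* Let $W_i$ be the least power of two that is at least $\max\{1,m\rho_i/\rho\}$. Then $\sum_iW_i\le3m$.

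Write the absolute value of each coefficient of $E_i$ in binary. For each power $2^k$ that occurs, create a *leaf* variable of size $W_i2^k$, marked with the sign of the coefficient. The leaf stands for the corresponding $x_j$, $y_i$, 1 or 0. Leaves that stand for constants are pinned. Exactly one leaf stands for $y_i$, and it is left free.

Now repeatedly give two parentless variables of least size a common parent. The parent is defined by (5), where leaves enter with their signs and other variables with sign $+$. The total size $W_i2^{p+2}$ is a power of two, so the least size occurs an even number of times until a single root remains. Pin the root to 0.

*Column trees.* For each $j$, build a second tree on the leaves that stand for $x_j$. While this forest has more than one root, take a root of least size $c$. If another root has size $c$, give the two a common parent of size $2c$. Otherwise give the one root a parent of size $2c$. For each parent $z$ and child $z'$, impose $2cz=cz'+cz'$.

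The final root represents $x_j$; if there are no leaves, take $x_j=0$. A single-child step occurs at most once for each size. If the last step joins two roots of size $c$, the single-child steps have added less than $c$ to the total. So the size of the root is less than twice the total size of the leaves.

There are $O(Np)$ leaves and $O(p)$ distinct sizes. In any tree, the variables of one size have total size at most that of the root. The bounds on the number of variables and on $\Gamma$ follow. A solution of (2) extends to the averaging system by copying down the column trees and averaging up the row trees.

*Errors.* Given any assignment, read $x_j$ from the root of its column tree and $y_i$ from its leaf. A leaf $\ell$ that stands for $x_j$ differs from $x_j$ by at most $\sum_{q\in P(\ell)}r_q/c_q$, where $P(\ell)$ is the set of equations on its path in the column tree.

Let $T_i$ be the set of equations of row tree $i$, including its pins. Adding them gives

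$$W_i|E_i|\le\sum_{q\in T_i}r_q+\sum_{\ell}c(\ell)\sum_{q\in P(\ell)}\frac{r_q}{c_q}, \tag{10}$$

where $\ell$ ranges over the leaves of row $i$ that stand for some $x_j$.

The leaves below a column equation $q$ have total size at most $c_q$. Summing (10) over $i$ therefore gives $\sum_iW_i|E_i|\le\sum_qr_q$. For a single $i$, the right side of (10) is at most $O(p)\,W_i2^p\max_qr_q/c_q$.

Finally round $x$ toward zero to multiples of $2^{-p}$, which adds at most $2^{-p}\rho_i$ to $v_i$. Since $\rho_i\le W_i\rho/m$ and $(2N+2)2^{-p}\le\delta/2$, inequality (9) yields (7) and (8). ∎

### 3.2 The network

The network is bipartite, with sources on one side and sinks on the other. There are three commodities, so supplies, demands and edge flows are vectors in $\mathbb R^3$. Let

$$\alpha_1=(1,1,0),\quad\alpha_2=(0,1,1),\quad\alpha_3=(1,0,1),$$
$$\beta_1=(1,-1,0),\quad\beta_2=(0,1,-1),\quad\beta_3=(-1,0,1).$$

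A *wire* of color $k$ and size $c$ between two sinks is a source with supply $2c\alpha_k$, joined to each of them by an edge of capacity $2c$. In *state* $\xi\in[-1,1]$ it sends $c(\alpha_k+\xi\beta_k)$ to the first sink and $c(\alpha_k-\xi\beta_k)$ to the second. We say that it *delivers* the signals $\xi$ and $-\xi$. In every state the flows are nonnegative and both edges are full.

Unless stated otherwise, the demand of a sink is the sum of $c\alpha_k$ over its wires. Its demand is then met exactly when the signals delivered to it satisfy $\sum c\,\xi\,\beta_k=0$.

* **Variables.** For a variable $z$ of size $c$, create a ring of sinks $u_1,\dots,u_8$, joined by wires of size $c$ with colors 2 and 3 alternately. Each $u_t$ also has one outside wire, of color 1 and size $c$. Observe that
$$\xi_1\beta_1+\xi_2\beta_2+\xi_3\beta_3=(\xi_1-\xi_3,\ \xi_2-\xi_1,\ \xi_3-\xi_2). \tag{11}$$
So the three signals at $u_t$ must agree. Their common value alternates in sign around the ring, and we write it as $(-1)^tz$. Four outside wires then deliver $z$ at their far ends, and four deliver $-z$.

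* **Equations.** For each equation, create a sink. Move all variables to the left side, and for each term attach an unused outside wire that delivers that variable with the required sign. For a pin (6), add $ch\beta_1$ to the demand.

* **Unused wires.** Make a mirror copy of the construction, with $-ch\beta_1$ in place of $ch\beta_1$. If the outside wire of a ring sink is unused, let one wire of color 1 and the same size join that sink to its mirror image.

Every node has degree at most three. Supplies and demands are nonnegative integer vectors, and they balance for each commodity. At every node, the coordinates of the supply or demand add up to the total capacity of the incident edges. The total capacity is $O(\Gamma)$.

A solution of the averaging system gives a routing of load 1: use the solution in the first copy and its negative in the mirror.

For the converse, orient each edge $e$ from source to sink and let $f_e\in\mathbb R^3$ be arbitrary. Write $u_e$ for the capacity and $f_e^-$ for the negative part of $f_e$. The *defect* of a sink is the $\ell_1$-distance between its inflow and its demand. The *defect* of a wire is the $\ell_1$-distance between its outflow and its supply, plus
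$$\sum_e\big(|\mathbf 1^Tf_e-u_e|+\|f_e^-\|_1\big),$$
summed over its two edges.

For an equation $q$, consider its sink and the sinks in the rings of its variables, all in the first copy. Let $D_q$ be the total defect of these sinks and of the wires that meet them.

**Lemma 3.2** *From any $f$ one can compute, in linear time, values in $[-1,1]$ for the variables such that $r_q=O(D_q)$ for every $q$.*

**Proof:** Consider a wire of size $c$ and defect $D$, with edges $e,e'$. By symmetry, assume it has color 1. Both $f_e(3)$ and $f_{e'}(3)$ are at least $-D$, and their sum is within $D$ of zero. So both are $O(D)$.

It follows that $f_e(1)+f_e(2)=2c+O(D)$, where both terms are at least $-D$. Let $\xi$ be the point of $[-1,1]$ nearest to $f_e(1)/c-1$. Then $f_e$ is within $O(D)$ of $c(\alpha_1+\xi\beta_1)$. Hence $f_{e'}$ is within $O(D)$ of $c(\alpha_1-\xi\beta_1)$.

Put every wire in the state so obtained. The demand of each sink is now met up to a constant times the total defect of that sink and its wires.

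Define each variable $z$ to be the signal delivered to $u_8$ by its outside wire. Suppose $z$ occurs in $q$. By (11), the three signals at each sink of its ring differ by $O(D_q/c(z))$. Going around the ring, every signal at $u_t$ equals $(-1)^tz+O(D_q/c(z))$. Substituting this into the balance at the sink of $q$ gives $r_q=O(D_q)$. ∎

### 3.3 Proof of Theorem 2.1

For each problem, we show that a solution within a factor $1+\epsilon$ of the target gives total defect $O(\epsilon\Gamma)$. This suffices for (ii). Each defect is counted in $O(1)$ of the sums $D_q$, so Lemma 3.2 gives $\sum_qr_q=O(\epsilon pm2^p)$. Then (7) gives $\sum_iv_i\le\delta\rho$ when ε is a small constant times $\delta/p$. In each case, (i) follows from the routing of load 1.

**Problem (P).** The variables are $f_e(1),f_e(2)\ge0$, and we maximize their sum. Each edge has the constraint $f_e(1)+f_e(2)\le u_e$. For each node and each $k\in\{1,2\}$, the flow of commodity $k$ on the incident edges is at most the supply or demand of $k$ there. Delete the variables that a zero right-hand side forces to vanish, and then delete the empty rows. Every row and column has at most three nonzeros. The target $F$ is the total supply of commodities 1 and 2.

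A solution of value at least $F/(1+\epsilon)$ leaves total slack at most $\epsilon F$ at the sources, and the same at the sinks. Define $f_e(3)=u_e-f_e(1)-f_e(2)\ge0$. At each node, the imbalance of commodity 3 is minus the sum of the other two imbalances. So the total defect is at most $4\epsilon F$.

**Problem (D).** Direct all edges from sources to sinks. For $k=1,2$, add a node $s_k$ with an arc to each source, of capacity equal to that source's supply of $k$. Likewise add a node $t_k$ with an arc from each sink, of capacity equal to its demand for $k$. Omit arcs of capacity zero. Commodity $k$ must send its total supply from $s_k$ to $t_k$, and the target load is 1. A routing of load $1+\epsilon$, divided by $1+\epsilon$, is a solution of (P) of value $F/(1+\epsilon)$.

**Problem (U).** Add $s_k$ and $t_k$ in the same way for $k=1,2,3$, and leave all edges undirected. The target load is 1. Let $F'$ be the total supply. The edges form three layers. Each layer has capacity $F'$ and separates all the $s_k$ from all the $t_k$.

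Orient the edges toward the $t_k$, and write a routing of load at most $1+\epsilon$ with signs. Then $\|f_e\|_1\le(1+\epsilon)u_e$ on each edge, and $\sum_e\mathbf 1^Tf_e=F'$ in each layer. Hence, in each layer,

$$\sum_e\|f_e^-\|_1\le\epsilon F'/2,\qquad\sum_e|\mathbf 1^Tf_e-u_e|\le2\epsilon F'. \tag{12}$$

A commodity $k\ne j$ has zero net flow out of $s_j$. Its total absolute flow on the edges at $s_j$ is therefore twice its negative part there, and the same holds at $t_j$. So, up to total $\ell_1$-error $O(\epsilon F')$, each edge of the outer layers is filled by its own commodity alone. Conservation at the sources and sinks, together with (12) for the middle layer, bounds the total defect by $O(\epsilon F')$. ∎

## 4 Piecewise-linear approximations and lower accuracies

In this section we prove Theorem 1.3. Let $\zeta\le1/2$ be a power of two, to be chosen below, and define
$$\phi(\mu)=\frac1n\sum_i\frac{\mu^2}{\mu^2+\sigma_i^2}.$$
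We first estimate $\phi(\mu)$ for one value $\mu\in[\zeta/\kappa,\,1/\zeta]$.

Use the notation (4). Let $g\in\{\pm1\}^{2n}$ be uniformly random, and put $z^*=\mu R_\mu g$ and $y^*=R_\mu^Tz^*$. Since $J$ is skew-symmetric, $\|\mu R_\mu\|\le1$. By Hoeffding's inequality there is an integer $H=O(\sqrt{\log n})$ such that, except with probability $1/n$,

$$\|z^*\|_\infty\le H,\qquad\|y^*\|_\infty\le H/\mu. \tag{13}$$

The quantity $Z=\|z^*\|_2^2/(2n)$ lies in $[0,1]$, has mean $\phi(\mu)$, and has variance at most $1/n$. So $|Z-\phi(\mu)|\le\zeta$ except with probability $1/(n\zeta^2)$.

As in [BI04], we replace squares by piecewise-linear functions. Let $Q$ be the set of multiples of $\zeta$ in $[-H,H]$. For $|v|\le H$,
$$v^2-\zeta^2\le\max_{q\in Q}(2qv-q^2)\le v^2 .$$
For $T\in[0,1]$, let $S(T)$ be the following system over the box $|z_j|\le H$, $|w_j|\le H^2$:

$$G_\mu z=\mu g,\qquad w_j\ge2qz_j-q^2\ \ (q\in Q,\ 1\le j\le2n),\qquad\sum_jw_j\le2nT.$$

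**Lemma 4.1** *Assume (13).*

*(i) If $T\ge Z$, then $S(T)$ is feasible.*

*(ii) If some point of the box has total violation $V\le2n\zeta^2/(3H\kappa)$, then $T\ge Z-2\zeta$.*

**Proof:** For (i), take $z=z^*$ and $w_j=(z_j^*)^2$.

For (ii), the inequalities of $S(T)$ give $\|z\|_2^2\le2n(T+\zeta^2)+V$. On the other hand,
$$\|z\|_2^2\ge\|z^*\|_2^2+2\langle z-z^*,z^*\rangle=2nZ+2\langle G_\mu z-\mu g,\,y^*\rangle\ge2nZ-2VH/\mu .$$
Since $V(1+2H/\mu)\le3VH\kappa/\zeta\le2n\zeta$, we obtain $Z\le T+\zeta^2+\zeta$. ∎

**Proof of Theorem 1.3:** After scaling its variables to $[-1,1]$, the system $S(T)$ has $O(N+nH/\zeta)$ nonzeros and $\rho=O(nH^3/\zeta)$. Apply Theorem 2.1 with $\delta$ a small constant times $\zeta^3/(H^4\kappa)$. Accept $T$ if the approximate optimal value certifies that the optimum is within a factor $1+\epsilon$ of the target.

By Lemma 4.1, the least accepted multiple of $\zeta$ is within $2\zeta$ of $Z$. It is therefore within $3\zeta$ of $\phi(\mu)$.

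Since $1/\kappa\le\sigma_i\le1$,
$$\int_{\zeta/\kappa}^{1/\zeta}\phi(\mu)\frac{d\mu}\mu=\frac1{2n}\sum_i\ln\frac{\zeta^{-2}+\sigma_i^2}{\zeta^2\kappa^{-2}+\sigma_i^2}=\ln\frac1\zeta-\frac1n\ln|\det A|+O(\zeta^2).$$
The function $\phi$ is increasing, with values in $[0,1]$. A Riemann sum with steps $\Theta(\zeta)$ in $\ln\mu$ thus has error $O(\zeta)$. Substituting our estimates of $\phi$ adds error $O(\zeta\log(\kappa/\zeta))$.

A suitable $\zeta=\Theta(1/\log\kappa)$ makes the total error at most $\tau$. There are then $O^*(1)$ pairs $(\mu,T)$, and the failure probability is $O^*(1/n)$. ∎

## 5 Concurrent flows with demand vectors

When commodities are given by demand vectors, the terminals $s_k,t_k$ are unnecessary. Errors can then be bounded at every node separately.

**Proof of Theorem 1.4:** Use the network of Section 3.2 itself. It has a routing of load 1, so an ε-optimal routing has load at most $1+\epsilon$.

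In the directed version, keep commodities 1 and 2 only. Define $f_e(3)=u_e-f_e(1)-f_e(2)\ge-\epsilon u_e$. This flow meets the supplies and demands of commodity 3 exactly. So sinks have defect zero, and a wire of size $c$ has defect $O(\epsilon c)$.

In the undirected version, keep all three commodities. Sinks again have defect zero. The six signed flow values of a wire of size $c$ add up to $4c$, and each of its two edges has $\|f_e\|_1\le2c(1+\epsilon)$. So the negative parts total at most $2c\epsilon$, and $|\mathbf 1^Tf_e-2c|\le2c\epsilon$ on both edges. The defect is again $O(\epsilon c)$.

Every wire counted in $D_q$ has size at most $c_q$. Lemma 3.2 therefore gives $r_q=O(\epsilon c_q)$ for all $q$. The theorem follows from (8), with ε a small constant times $\delta/p$. ∎

## References

[A03] D. Achlioptas. Database-friendly random projections. *J. Comput. System Sci.* 66, 2003.

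[AO15] Z. Allen-Zhu and L. Orecchia. Nearly-linear time positive LP solver with faster convergence rate. STOC 2015.

[BI04] D. Bienstock and G. Iyengar. Solving fractional packing problems in $O^*(1/\epsilon)$ iterations. STOC 2004.

[CGS25] L. Chen, A. Graur and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[DK26] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[DKZ22] M. Ding, R. Kyng and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP 2022.

[DO06] J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17, 2006.

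[GK98] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. FOCS 1998.

[H63] T. C. Hu. Multi-commodity network flows. *Oper. Res.* 11, 1963.

[HMS15] I. Han, D. Malioutov and J. Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. ICML 2015.

[I78] A. Itai. Two-commodity flow. *J. ACM* 25, 1978.

[KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.

[KWZ20] R. Kyng, D. Wang and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. SODA 2020.

[KY99] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. IPCO 1999.

[KZ17] R. Kyng and P. Zhang. Hardness results for structured linear systems. FOCS 2017.

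[N05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[PST95] S. Plotkin, D. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.* 20, 1995.

[S17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.

[SM90] F. Shahrokhi and D. Matula. The maximum concurrent flow problem. *J. ACM* 37, 1990.

[SS08] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. STOC 2008.

## A Appendix: proof of Lemma 2.3

The matrix $J$ is real and skew-symmetric, so it has an orthonormal basis of complex eigenvectors $\psi_s$. Its eigenvalues are purely imaginary. Their moduli $\sigma_s$ are the singular values of $A$, each occurring twice. Put
$$h(i)=\sum_s\frac{|\psi_s(i)|^2}{\sqrt{\mu_k^2+\sigma_s^2}} .$$
Expanding $R_{\mu_k}$ in this basis and applying the Cauchy–Schwarz inequality gives

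$$|(R_{\mu_k})_{ij}|\le\sqrt{h(i)h(j)}. \tag{14}$$

In the same basis,

$$t_l(i)=\sum_s|\psi_s(i)|^2\frac{\mu_l}{\mu_l^2+\sigma_s^2}. \tag{15}$$

We claim that for every $\sigma\in[1/\nu,1]$,

$$\frac1{\sqrt{\mu_k^2+\sigma^2}}\le1+4\sum_{l<k}\frac{\mu_l}{\mu_l^2+\sigma^2}. \tag{16}$$

For $k=0$ the left side is at most 1. For $k\ge1$, let $\omega=\max\{\mu_k,\sigma\}$. There is an $l<k$ with $\omega\le\mu_l\le2\omega$. If $\omega=\mu_k$, take $l=k-1$. Otherwise take the least $\mu_l\ge\sigma$, using $\mu_L\le\sigma\le1$. The term with this index is at least $1/(2\mu_l)\ge1/(4\omega)$. The left side of (16) is at most $1/\omega$, so (16) holds.

Since $\sum_s|\psi_s(i)|^2=1$, relations (15) and (16) give
$$h(i)\le1+4\sum_{l<k}t_l(i)\le a_i^2 .$$
Together with (14), this is the first condition in (3).

For the second condition, note that
$$\sum_{l\le L}\frac{\mu_l}{\mu_l^2+\sigma^2}\le\sum_{\mu_l\ge\sigma}\frac1{\mu_l}+\sum_{\mu_l<\sigma}\frac{\mu_l}{\sigma^2}\le\frac4\sigma .$$
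Summing (15) over $i$ and $l$ thus gives $\sum_{i,l}t_l(i)\le8\nu$. Rounding $a_i$ up to a power of two multiplies $a_i^2$ by less than 4. Therefore
$$\|a\|_2^2\le4\,(2n+16\cdot8\nu)\le520\nu. \qquad∎$$
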